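\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\nn}{{\bf n}}

\title{Gamma rates can abolish the Bayesian `star paradox', or make it certain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\noindent Keywords: star trees, Bayesian phylogenetics, rates across sites}

{\noindent Running head: Limits of the star paradox}

\begin{abstract}
Steel and Matsen proved that long sequences from a three-taxon star tree give each resolved tree a non-vanishing chance of strong posterior support. We show that this conclusion can fail, in two opposite ways, for a standard analysis of four or more taxa. The sites evolve at equal rates under a known reversible process, and the analysis allows gamma-distributed rates, with an exponential prior on the shape. For one open set of star trees the posterior on resolved trees converges almost surely to a non-random positive limit, so there is no paradox. For another open set, one fixed resolved tree has posterior probability tending almost surely to $1$, even if the true star tree has positive prior probability. A power-law tail on the shape prior removes both effects. A log-normal tail is still too light to ensure recovery of the star.
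\end{abstract}

\section{Introduction}

Lewis, Holder and Holsinger (2005) and Yang and Rannala (2005) drew attention to the high posterior probabilities that resolved trees can receive when the data come from a star tree. Kolaczkowski and Thornton (2006) suggested that long enough sequences would restore equal support. Steel and Matsen (2007) proved otherwise for three taxa and the $2$-state symmetric process, and remarked that their argument carries over to more general models.

Later work has reinforced this picture. Falconnet (2010) enlarged the class of branch length priors. Yang (2007) and Susko (2008) found random limits for the posterior on three and four taxa, and Susko (2008, 2015) showed that these limits are biased towards joining long branches. Yang and Zhu (2018) showed that ignoring rate variation that is present can drive the posterior to a randomly chosen resolution. The usual remedy is the `polytomy prior' of Lewis et al., which gives the star itself positive probability.

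This leaves the question of how far the theorem of Steel and Matsen extends when the model is rich enough to fit the data. Must every resolution keep a chance of strong support? Can that chance rise to one for a fixed resolution? We answer these questions for a precaution that is usually thought harmless, namely allowing gamma-distributed rates when the rates are in fact equal. The analysis uses unrooted trees, no molecular clock, and the true substitution matrix. Equal rates form the boundary case $\alpha=\infty$ of the gamma family, and we give $\alpha$ an exponential prior, a common software default.

For every reversible process and every number $m\ge4$ of taxa, we construct an open set of stars on which the paradox disappears, and another on which one false resolved tree is inferred with certainty, even under a polytomy prior (Theorem~\ref{main}). In particular, for four taxa with equal edges, the $2$-state symmetric process and a symmetric prior on resolved trees, the posterior does converge to $(\frac13,\frac13,\frac13)$. For four taxa and this process we determine the limit for almost every star, and show that the conclusion of Steel and Matsen fails for every star (Theorem~\ref{four}). We then trace these effects to the tail of the prior on $\alpha$ (Theorem~\ref{tails}).

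Some ingredients are familiar. Simpson et al.\ (2017) stress that a prior which vanishes at a base model forces overfitting, and Johnson and Rossell (2010) obtained stretched-exponential Bayes factors from priors that vanish rapidly there. A fixed overcorrection of distances can make long branches repel (Susko, Inagaki and Roger 2004), and Xia (2018) observed that maximum likelihood confounds the gamma shape with the topology. In our setting the overcorrection tends to zero. However, it has order $n^{-1/3}$ for $n$ sites, so it outweighs the sampling error of order $n^{-1/2}$ that causes the usual paradox.

\section{Analysis of the star tree paradox with gamma rates}

Fix an irreducible reversible rate matrix $Q$ on a finite set of at least two states, with stationary distribution $\pi$. Trees are unrooted, have leaves $1,\dots,m$ with $m\ge4$, and have no vertices of degree two. `Resolved' means binary, and $T_0$ is the star. We identify an internal edge with its split $A|A^c$, write $A\in T$ if $T$ has this edge, and let $|T|$ be the number of internal edges. Pendant edges have lengths $t_i$ and internal edges have lengths $x_A$.

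In the analysis, each site multiplies all edge lengths by its own independent rate $R$. Either $R$ is gamma with mean $1$ and shape $\alpha$, or it is the usual discrete version, which takes the means of a fixed number (at least two) of equally likely categories (Yang 1994). Let $\kappa=\lim_{\alpha\to\infty}\alpha\operatorname{Var}R>0$ and put $v=\kappa/\alpha$, so that $v=0$ stands for equal rates. Write $p_T(t,x,v)$ for the resulting distribution of the site pattern $\sigma=(\sigma_1,\dots,\sigma_m)$.

We call a prior {\em regular} if it satisfies the following conditions.
\begin{itemize}
\item Every resolved tree has probability $\rho(T)>0$. Other trees may have zero or positive probability.
\item Given $T$, the edge lengths have a density $f_T$ that is continuous and positive on $\{t_i>0,\ x_A\ge0\}$.
\item The shape $\alpha$ is independent of the tree and its edge lengths, and has unbounded support.
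\end{itemize}
The data are the first $n$ of an infinite sequence of independent sites, generated at equal rates on $T_0$ with edge lengths $t^0\in(0,\infty)^m$. Let $q$ be their distribution and $\nn$ the pattern counts. Our main result is the following.

\begin{theorem}\label{main}
For every $Q$ and $m\ge4$ there are non-empty open sets $O_1,O_2\subset(0,\infty)^m$ and a resolved tree $T^*$ such that the following hold for every regular prior in which $\alpha$ is exponentially distributed.
\begin{itemize}
\item[(a)] If $t^0\in O_1$ and the prior is confined to resolved trees, then for each resolved $T$ the posterior $\PP(T|\nn)$ converges almost surely to a positive constant. The set $O_1$ contains $(t,\dots,t)$ for all small $t>0$, and for all $t>0$ under the $2$-state symmetric process.
\item[(b)] If $t^0\in O_2$ then, whatever the prior probabilities of the unresolved trees, there is a constant $C>0$ such that almost surely
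$$\PP(T^*|\nn)=1-\exp\big(-(C+o(1))n^{1/3}\big).$$
\end{itemize}
\end{theorem}

\noindent{\em Proof of Theorem~\ref{main}.}
For vectors indexed by site patterns, use the inner product $\langle u,u'\rangle=\sum_\sigma u(\sigma)u'(\sigma)/q(\sigma)$. Let $e_i$, $e_A$ and $g_0$ be the derivatives of $p_T$ at $(t^0,0,0)$ with respect to $t_i$, $x_A$ and $v$. None of them depends on the choice of $T$ (containing $A$, for $e_A$). Let $s_A$ and $g$ be the components of $e_A$ and $g_0$ orthogonal to $e_1,\dots,e_m$, and define
$$c_A=\langle g,s_A\rangle,\qquad
J_T=\min_{x\ge0}\Big\|g+\sum_{A\in T}x_As_A\Big\|^2,\qquad J_0=J_{T_0}=\|g\|^2.$$
Thus $J_T$ measures the misfit left by a little spurious rate variation after the edges of $T$ have been adjusted to hide it.

Put $\hat p=\nn/n$. Then $\PP(T|\nn)$ is proportional to $\rho(T)M_T$, where
$$M_T=\EE\big[\exp\big(-n\,d_{KL}(\hat p,p_T(t,x,v))\big)\big].$$
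Here $d_{KL}$ is Kullback--Leibler divergence and the expectation is over the prior given $T$. Also put $\Phi(s)=\EE[e^{-sv^2/2}]$. We use three lemmas, which are proved in the Appendix.

\begin{lemma}\label{ident}
Let $T$ be any tree.
\begin{itemize}
\item[(a)] If $p_T(t,x,v)\to q$ along a sequence, then $(t,x,v)\to(t^0,0,0)$.
\item[(b)] The vectors $e_1,\dots,e_m$, $(e_A)_{A\in T}$ and $g_0$ are linearly independent.
\item[(c)] If $T$ is resolved and $T'\ne T$, then $\sum_{A\in T}s_A$ is not a non-negative combination of $g$ and $(s_A)_{A\in T'}$.
\end{itemize}
\end{lemma}

By part (b), $J_T$ is positive, and $J_T$ and $c_A$ are continuous in $t^0$.

\begin{lemma}\label{rough}
For a regular prior, almost surely, for every $T$ and $\eta\in(0,1)$,
$$n^{-o(1)}\,\Phi\big((1+\eta)J_Tn\big)\le n^{(m+|T|)/2}M_T\le n^{o(1)}\,\Phi\big((1-\eta)J_Tn\big).$$
\end{lemma}

If $\alpha$ is exponential then $\PP(v\le z)=e^{-\beta/z}$ for some $\beta>0$. Laplace's method gives
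$-\log\Phi(s)\sim\min_{z>0}(sz^2/2+\beta/z)=\frac32(\beta^2s)^{1/3}$. So by Lemma~\ref{rough}, almost surely,
\begin{equation}\label{rate}
n^{-1/3}\log M_T\to-\tfrac32(\beta^2J_T)^{1/3}.
\end{equation}
If no $c_A$ is negative then all the $J_T$ equal $J_0$, and a finer estimate is needed.

\begin{lemma}\label{fine}
Suppose the prior is regular, $\alpha$ is exponential, and $c_A\ge0$ for every split $A$. If $T,T'$ are resolved and $c_A>0$ for all $A\in T$, then almost surely
$$\frac{M_T}{M_{T'}}\to\frac{f_T(t^0,0)}{f_{T'}(t^0,0)}\cdot\frac{\prod_{A\in T'}c_A}{\prod_{A\in T}c_A}.$$
\end{lemma}

It remains to find stars of each kind.

\medskip\noindent{\em Claim:}
\begin{itemize}
\item[(i)] If $t^0=(t,\dots,t)$ and $t$ is small, then $c_A>0$ for every $A$. Under the $2$-state symmetric process this holds for all $t>0$.
\item[(ii)] There are $t^0$ and a resolved tree $T^*$ with $J_T>J_{T^*}$ for all $T\ne T^*$.
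\item[(iii)] If $m=4$, then for any $B>1$ there are $t^0$ and a resolved tree $T^*$ with $J_T>BJ_{T^*}$ for all $T\ne T^*$.
\end{itemize}
These claims are also proved in the Appendix. Claim (iii) is for later use.

Let $O_1$ be the set where all $c_A$ are positive. By Lemma~\ref{fine}, on this set the posterior on resolved trees converges to the distribution proportional to
\begin{equation}\label{limit}
\rho(T)f_T(t^0,0)\prod_{A\in T}c_A^{-1}.
\end{equation}
With Claim (i) this proves (a). Let $O_2$ be the set where the inequalities of Claim (ii) hold for the tree $T^*$ of that claim. Then (b) follows from (\ref{rate}).
\hfill$\Box$

\subsection{Four taxa and two states}

Take $m=4$ and states $\pm1$ that flip at rate $1$. Let $T_1=12|34$, $T_2=13|24$ and $T_3=14|23$, and put $w_j=e^{4t_j^0}-1$. For $T_i=jk|j'k'$ define
$$a_i=t_j^0t_k^0+t_{j'}^0t_{k'}^0,\qquad W_i=w_jw_k+w_{j'}w_{k'}.$$
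Let $W_0$ be the sum of $\prod_{j\in S}w_j$ over the five sets $S$ of at least three taxa, and put
$$Z=\frac4{W_0}+\sum_{i=1}^3\frac1{W_i},\qquad \bar a=\frac1Z\sum_{i=1}^3\frac{a_i}{W_i},\qquad
\Delta_i=\frac{\bar a-a_i}{\sqrt{W_i-1/Z}}.$$

\begin{theorem}\label{four}
In this setting, take a regular prior with $\alpha$ exponential.
\begin{itemize}
\item[(a)] If all $\Delta_i<0$ and $\rho(T_0)=0$, the posterior converges almost surely to the distribution proportional to $\rho(T_i)f_{T_i}(t^0,0)W_i/(a_i-\bar a)$.
\item[(b)] If $\Delta_i$ is positive and exceeds the other two, then $\PP(T_i|\nn)\to1$ almost surely.
\end{itemize}
These cases cover Lebesgue almost every $t^0$. Moreover, for every $t^0$ there are $i\in\{1,2,3\}$ and $\epsilon>0$ such that, almost surely, $\PP(T_i|\nn)<1-\epsilon$ for all large $n$.
\end{theorem}

\noindent{\em Proof.}
Write $s_i,c_i$ for the quantities belonging to the split of $T_i$. Put $X_j=e^{2t_j^0}\sigma_j$ and $\psi_i=(1-X_jX_k)(1-X_{j'}X_{k'})$. Under $q$ the mean of $\psi_1$ is zero. Its derivative is $0$ along each pendant edge and along the internal edge of $T_1$, and is $4$ along the internal edges of $T_2$ and $T_3$. Its derivative in $v$ is
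$$2\big[(t_1^0+t_2^0+t_3^0+t_4^0)^2-(t_1^0+t_2^0)^2-(t_3^0+t_4^0)^2\big]=4(a_2+a_3).$$
So the functions $\chi_i=(\psi_1+\psi_2+\psi_3-2\psi_i)/8$ satisfy
$$\langle q\chi_i,e_j\rangle=0,\qquad\langle q\chi_i,s_j\rangle=\delta_{ij},\qquad\langle q\chi_i,g\rangle=a_i.$$
The vectors with sum zero that are invariant under $\sigma\mapsto-\sigma$ and orthogonal to $e_1,\dots,e_4$ form a space of dimension $3$. Hence $(s_i)$ and $(q\chi_i)$ are dual bases of it, $g=\sum a_is_i$, and the Gram matrix of $(s_i)$ is the inverse of the covariance matrix of $(\chi_i)$.

To find this covariance we may take the central state to be $+1$. Then the variables $\xi_j=X_j-1$ are independent, with mean $0$ and variance $w_j$, and
$$8\chi_i=2(\xi_j\xi_k+\xi_{j'}\xi_{k'})+\sum_{|S|\ge3}\prod_{l\in S}\xi_l.$$
So the covariance matrix has entries $(4W_i\delta_{ij}+W_0)/64$. Inverting it gives
$$c_i=\frac{16(a_i-\bar a)}{W_i},\qquad\|s_i\|^2=\frac{16(W_i-1/Z)}{W_i^2},$$
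and therefore $J_{T_i}=J_0-16\max(\Delta_i,0)^2$. Parts (a) and (b) now follow from (\ref{limit}) and (\ref{rate}).

For an example take $t_j^0=\frac j4\log2$. Then $(W_0,\dots,W_3)=(801,108,52,36)$. In units of $(\frac14\log2)^2$ we have $(a_1,a_2,a_3)=(14,11,10)$ and $\bar a=10.10\ldots$, so only $\Delta_3$ is positive. Relabelling this example shows that none of the real analytic functions $\Delta_i$ and $\Delta_i-\Delta_j$ ($i\ne j$) vanishes identically. Their zero sets therefore have measure zero.

For the last assertion, choose $i$ to maximise $a_i$. Then $a_i>\bar a$, so $c_i>0$. If some $c_j<0$, then $\PP(T_i|\nn)\to0$ by (\ref{rate}). Otherwise Lemma~\ref{fine} shows that $M_{T_i}/M_{T_j}$ has a finite non-random limit for $j\ne i$.
\hfill$\Box$

\subsection{Other priors on the shape}

We return to general $Q$ and $m$, and write $H(z)=\PP(\alpha\ge z)$.

\begin{theorem}\label{tails}
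Consider a regular prior.
\begin{itemize}
\item[(a)] Suppose $H(z)/H(2z)$ is bounded and the prior is confined to resolved trees. For every $t^0$, every resolved $T$ and every $\epsilon>0$, the probability that $\PP(T|\nn)>1-\epsilon$ is bounded away from $0$ for large $n$.
\item[(b)] Suppose $\log(H(z)/H(2z))=o(\log z)$ as $z\to\infty$, and $\rho(T_0)>0$. Then $\PP(T_0|\nn)\to1$ almost surely, for every $t^0$.
\item[(c)] Suppose $m=4$ and, for some $b>0$, $H(z)\le e^{-b(\log z)^2}$ for arbitrarily large $z$. Then there are a resolved tree $T^*$ and a non-empty open set of $t^0$ on which $\limsup_n\PP(T^*|\nn)=1$ almost surely, even if $\rho(T_0)>0$.
\end{itemize}
\end{theorem}

Part (c) includes every log-normal prior. Among the tails $H(z)=e^{-(\log z)^\gamma}$ with $\gamma>0$, a polytomy prior recovers every four-taxon star if and only if $\gamma<2$.

\medskip\noindent{\em Proof.}
With $F(z)=\PP(v\le z)=H(\kappa/z)$ we have
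\begin{equation}\label{phi}
\Phi(s)=\int_0^\infty F(r/\sqrt s)\,re^{-r^2/2}\,dr.
\end{equation}
Part (a) adapts the central limit argument of Steel and Matsen, and is deferred to the Appendix.

For (b), the hypothesis gives $F(2r/\sqrt s)\le s^{o(1)}F(r/\sqrt s)$ uniformly in $r\ge1$. As $F$ is non-decreasing, the range $r\ge1$ carries at least a fraction $e^{-1/2}$ of (\ref{phi}). Hence $\Phi(s/4)\le s^{o(1)}\Phi(s)$, and Lemma~\ref{rough} gives $M_T/M_{T_0}\le n^{-|T|/2+o(1)}$.

For (c), there is $b'>0$ such that, for arbitrarily large $s$,
$$\Phi(s)\le F(s^{-1/3})+e^{-s^{1/3}/2}\le e^{-b'(\log s)^2}.$$
Choose $B>1$ with $1/(2\log B)<b'$. If $\Phi(Bs)\ge\Phi(s)/s$ held for all large $s$, iteration would give $-\log\Phi(s)\le(1+o(1))(\log s)^2/(2\log B)$, a contradiction. So $\Phi(s)>s\Phi(Bs)$ for arbitrarily large $s$. By Claim (iii), on some non-empty open set we have $J_T>5BJ_{T^*}$ for all $T\ne T^*$. For these $s$ take $n=\lfloor s/(2J_{T^*})\rfloor$. Lemma~\ref{rough} with $\eta=\frac12$ gives, for $T\ne T^*$,
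$$\frac{M_{T^*}}{M_T}\ge n^{-1/2-o(1)}\frac{\Phi(s)}{\Phi(Bs)}\ge n^{1/2-o(1)}.$$
\hfill$\Box$

\subsection{Concluding remarks}

The analysis studied here remains consistent when equal-rate sites evolve on a resolved tree with positive edge lengths. The proof of Lemma~\ref{ident}(a) applies to such a tree, and shows that every other tree has $M_T\le e^{-cn}$ for some $c>0$, while the true tree has $M_T=e^{-o(n)}$.

The effects are also visible away from the boundary $\alpha=\infty$. If the true shape is a large finite $\alpha_0$, the law of the first $N$ sites is within $O(\sqrt N/\alpha_0)$ of the equal-rate law in total variation. So in Theorem~\ref{main}(b), for each $\epsilon>0$ there are $N_0$ and $\delta>0$, independent of $\alpha_0$, such that with probability at least $1-\epsilon$ we have $\PP(T^*|\nn)>1-\epsilon$ throughout $N_0\le n\le\delta\alpha_0^2$.

The constant $C$ in Theorem~\ref{main}(b) can be very small, and our general construction of $O_2$ uses long edges. We make no claim about the size of the effect at realistic sequence lengths. It would be useful to determine this, and to treat the case where $Q$ is estimated too.

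\section*{References}
{\parindent0pt\parskip3pt
Allman ES, An\'e C, Rhodes JA. 2008. Identifiability of a Markovian model of molecular evolution with gamma-distributed rates. Adv. Appl. Probab. 40: 229--249.

Falconnet M. 2010. Priors for the Bayesian star paradox. Math. Biosci. 228: 90--99.

Johnson VE, Rossell D. 2010. On the use of non-local prior densities in Bayesian hypothesis tests. J. R. Stat. Soc. B 72: 143--170.

Kolaczkowski B, Thornton JW. 2006. Is there a star tree paradox? Mol. Biol. Evol. 23: 1819--1823.

Lewis PO, Holder MT, Holsinger KE. 2005. Polytomies and Bayesian phylogenetic inference. Syst. Biol. 54: 241--253.

Simpson D, Rue H, Riebler A, Martins TG, S{\o}rbye SH. 2017. Penalising model component complexity: a principled, practical approach to constructing priors. Stat. Sci. 32: 1--28.

Steel M, Matsen FA. 2007. The Bayesian `star paradox' persists for long finite sequences. Mol. Biol. Evol. 24: 1075--1079.

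Susko E. 2008. On the distributions of bootstrap support and posterior distributions for a star tree. Syst. Biol. 57: 602--612.

Susko E. 2015. Bayesian long branch attraction bias and corrections. Syst. Biol. 64: 243--255.

Susko E, Inagaki Y, Roger AJ. 2004. On inconsistency of the neighbor-joining, least squares, and minimum evolution estimation when substitution processes are incorrectly modeled. Mol. Biol. Evol. 21: 1629--1642.

Xia X. 2018. Starless bias and parameter-estimation bias in the likelihood-based phylogenetic method. AIMS Genet. 5: 212--223.

Yang Z. 1994. Maximum likelihood phylogenetic estimation from DNA sequences with variable rates over sites: approximate methods. J. Mol. Evol. 39: 306--314.

Yang Z. 2007. Fair-balance paradox, star-tree paradox, and Bayesian phylogenetics. Mol. Biol. Evol. 24: 1639--1655.

Yang Z, Rannala B. 2005. Branch-length prior influences Bayesian posterior probability of phylogeny. Syst. Biol. 54: 455--470.

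Yang Z, Zhu T. 2018. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. Proc. Natl. Acad. Sci. USA 115: 1854--1859.
\par}

\section{Appendix: Proofs of the lemmas, Theorem~\ref{tails}(a) and Claims (i)--(iii)}

We use only two properties of the rates, besides $\EE R=1$.
\begin{itemize}
\item[(R1)] As $v\to0$, $\operatorname{Var}R=v+o(v)$ and $\EE|R-1|^3=o(v)$.
\item[(R2)] If, along a sequence of shapes, some constant multiples of $R$ converge in probability to a positive constant, then $v\to0$.
\end{itemize}
Property (R1) is standard for the gamma law. It passes to the discrete version by the central limit theorem and Jensen's inequality. For (R2) in the continuous case, take an independent copy $R'$ and note that $R/(R+R')$ has variance $1/(8\alpha+4)$. In the discrete case all category means must tend to $1$. The lowest is continuous in $\alpha$, is less than $1$, and tends to $0$ as $\alpha\to0$, so $\alpha\to\infty$.

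We have $p_T(t,x,v)=\EE[p_T(Rt,Rx,0)]$, and each derivative of $p_T(t,x,0)$ is bounded for $t,x\ge0$. By (R1) and Taylor's theorem, $p_T$ is differentiable at $(t^0,0,0)$, its derivatives in the edge lengths are continuous there, and
\begin{equation}\label{gzero}
g_0=\frac12\frac{d^2}{dr^2}\,p_T(rt^0,0,0)\Big|_{r=1}.
\end{equation}

Let $\varphi_0=1,\varphi_1,\dots$ be a $\pi$-orthonormal basis of eigenfunctions of $Q$, with eigenvalues $-\lambda_k$, where $0=\lambda_0<\lambda=\lambda_1\le\lambda_2\le\cdots$. If $d_{ij}$ is the path length between leaves $i$ and $j$, then $\varphi_k(\sigma_i)\varphi_l(\sigma_j)$ has mean $\delta_{kl}\EE[e^{-R\lambda_kd_{ij}}]$. Recall that on a given tree the edge lengths are linear functions of the $d_{ij}$, and that a tree metric determines the splits of positive length.

\medskip\noindent{\em Proof of Lemma~\ref{ident}.}
Identifiability for gamma rates was studied by Allman, An\'e and Rhodes (2008). We need a version at the boundary, and prove it directly. We first choose functions $h_0,h_1,\dots$ of the pattern whose means are $\EE[e^{-RL_j}]$, with $L_j$ depending only on path lengths, together with weights $\gamma_j>0$ for $j\ge1$.
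\begin{enumerate}
\item If some $\lambda_k>\lambda$, take $h_0=\varphi_k(\sigma_1)\varphi_k(\sigma_2)$ and $h_1=\varphi_1(\sigma_1)\varphi_1(\sigma_2)$. Then $L_0=\lambda_kd_{12}$ and $L_1=\lambda d_{12}$. Put $\gamma_1=\lambda_k/\lambda$.
\item Otherwise every function of mean zero is an eigenfunction. If some state has $\pi$-probability other than $\frac12$, its standardised indicator $\varphi$ has $\EE_\pi\varphi^3\ne0$. Take $h_0=\varphi(\sigma_1)\varphi(\sigma_2)\varphi(\sigma_3)/\EE_\pi\varphi^3$, so that $L_0=\lambda(d_{12}+d_{13}+d_{23})/2$. Let $h_1,h_2,h_3$ be the three pairwise products, with $\gamma_j=\frac12$.
\item The remaining case is the $2$-state symmetric process. Take $h_1=\sigma_1\sigma_2$, $h_2=\sigma_3\sigma_4$, $h_0=h_1h_2$ and $\gamma_1=\gamma_2=1$. Here $L_0=\lambda\min(d_{12}+d_{34},\,d_{13}+d_{24},\,d_{14}+d_{23})$.
\end{enumerate}
In each case, on every tree,
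\begin{equation}\label{rel}
L_0\le\sum_{j\ge1}\gamma_jL_j.
\end{equation}
For any one tree, we can relabel the taxa so that equality holds for all its edge lengths. The true values $L_j^0$ satisfy (\ref{rel}) with equality, and $0<L_j^0<L_0^0$ for $j\ge1$.

(a) Along the sequence $\EE[e^{-RL_j}]\to e^{-L_j^0}$, so eventually $r_j=L_j/L_0\in(0,1)$ for $j\ge1$. Take any subsequence on which $r_j\to r_j^*$ and $Y=e^{-RL_0}$ converges in law to some $Y^*$. Jensen's inequality $\EE[Y^{r_j}]\le(\EE Y)^{r_j}$ gives $r_j^*\le L_j^0/L_0^0$. But (\ref{rel}) gives $\sum\gamma_jr_j^*\ge1=\sum\gamma_jL_j^0/L_0^0$, so $r_j^*=L_j^0/L_0^0\in(0,1)$. Thus $Y^*$ attains equality in Jensen's inequality, and is the constant $e^{-L_0^0}$. By (R2), $v\to0$, so $R\to1$ in probability. The pairwise means now show that each $d_{ij}$ tends to its true value. This proves (a).

(b) Suppose $\sum y_ie_i+\sum_{A\in T}x_Ae_A+vg_0=0$ with real coefficients. Label the taxa so that (\ref{rel}) is an equality on $T$, and let $\dot L_j$ be the linear change in $L_j$ due to $(y,x)$. Summing the relation against $h_j$ gives $\dot L_j=v(L_j^0)^2/2$. Hence
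\begin{equation}\label{lin}
\dot L_0-\sum_{j\ge1}\gamma_j\dot L_j=\frac v2\Big[(L_0^0)^2-\sum_{j\ge1}\gamma_j(L_j^0)^2\Big].
\end{equation}
The left side is zero and the bracket is positive, so $v=0$. The pairwise means then show that no $d_{ij}$ changes, so $y$ and $x$ vanish.

(c) Suppose $\sum_{A\in T}e_A=\sum y_ie_i+\sum_{A\in T'}x_Ae_A+vg_0$ with $x,v\ge0$, and label the taxa as in (b). The terms from $T$ cancel, so (\ref{lin}) holds with $\dot L_j$ computed on $T'$. Its left side is at most $0$ by (\ref{rel}), so $v=0$. Small multiples of the two perturbations then give the same tree metric. So $T'$ has every split of $T$, a contradiction.
\hfill$\Box$

\medskip\noindent{\em Proof of Lemma~\ref{rough}.}
Add a suitable linear function of $(x,v)$ to $t-t^0$ to obtain coordinates $\theta=(y,x,v)$ in which
$$p_T=q+D\theta+o(|\theta|),\qquad D\theta=\sum y_ie_i+\sum_{A\in T}x_As_A+vg.$$
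For fixed $v$ this change preserves Lebesgue measure, and on $\{x=0\}$ it does not depend on $T$. By Lemma~\ref{ident}(b), $\|D\theta\|$ is comparable to $|\theta|$.

As $\hat p,p\to q$ we have $d_{KL}(\hat p,p)=(\frac12+o(1))\|\hat p-p\|^2$. By the law of the iterated logarithm, $n\|\hat p-q\|^2=O(\log\log n)$ almost surely. So, given $\eta>0$, there is a box $U$ about $\theta=0$ (with $x,v\ge0$) such that, for large $n$,
\begin{equation}\label{sand}
\Big|n\,d_{KL}(\hat p,p_T)-\frac n2\|D\theta\|^2\Big|\le\frac{\eta n}2\|D\theta\|^2+O(\log\log n)\quad\mbox{on }U.
\end{equation}
On $U$ the density $f_T$ lies between positive constants. By Lemma~\ref{ident}(a) and Pinsker's inequality, the complement of $U$ contributes an exponentially small amount to $M_T$. Such terms are negligible, because $0$ is in the support of $v$ and so $\Phi(s)=e^{-o(s)}$.

Let $x^*$ attain $J_T$. Since $vx^*$ minimises $\|vg+\sum x_As_A\|$ over the convex set $x\ge0$,
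\begin{equation}\label{proj}
\|D\theta\|^2\ge J_Tv^2+\Big\|\sum y_ie_i\Big\|^2+\Big\|\sum(x_A-vx_A^*)s_A\Big\|^2.
\end{equation}
Insert this in (\ref{sand}) and integrate over $(y,x)$, then over $v$. This gives the upper bound.

For the lower bound, restrict to $|y_i|\le n^{-1/2}$, $0\le x_A-vx_A^*\le n^{-1/2}$ and $v\le\delta$, with $\delta>0$ so small that this region lies in $U$ for large $n$. There $\|D\theta\|^2\le(1+\eta)J_Tv^2+O(1/n)$. The range $v>\delta$ contributes an exponentially small amount to $\Phi((1+\eta)^2J_Tn)$. We obtain the lower bound with $(1+\eta)^2$ in place of $1+\eta$, which suffices since $\eta$ is arbitrary.
\hfill$\Box$

\medskip\noindent{\em Proof of Lemma~\ref{fine}.}
Here $x^*=0$ and $J_T=J_0$ for every tree. The function $nJ_0v^2/2+\beta/v$ is least at $v_n=(\beta/(nJ_0))^{1/3}$, where it equals $\mu n^{1/3}$ with $\mu=\frac32(\beta^2J_0)^{1/3}$. Fix a small $\delta>0$, and let $V_n$ be the box on which all $|y_i|$, all $x_A$ and $|v-v_n|$ are at most $\delta v_n$. By (\ref{proj}) and scaling, there is $\delta'>0$ such that, outside $V_n$,
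$$\frac n2\|D\theta\|^2+\frac\beta v\ge(\mu+\delta')n^{1/3}.$$
Choose $\eta>0$ with $(1-\eta)(\mu+\delta')>\mu$. The density of $v$ is $\beta v^{-2}e^{-\beta/v}$, and $v^{-2}e^{-\eta\beta/v}$ is integrable. So (\ref{sand}) and (\ref{rate}) show that the complement of $V_n$ contributes $o(M_T)$ to $M_T$. The same holds for $T'$.

Uniformly on $V_n$ we have $p_T-\hat p=D\theta+o(v_n)$ and $\partial p_T/\partial x_A=s_A+o(1)$. Since $\partial p_T/\partial x_A$ has sum zero,
$$\frac{\partial}{\partial x_A}d_{KL}(\hat p,p_T)=\sum_\sigma\frac{p_T-\hat p}{p_T}\,\frac{\partial p_T}{\partial x_A}=v_n\big(c_A+O(\delta)+o(1)\big).$$
Let $I_n$ be the integral of $e^{-nd_{KL}}$ over the face $x=0$ of $V_n$, with respect to $dy$ and the prior on $v$. It is the same for all trees. As $nv_n^2\to\infty$, integration over $x$ gives
$$M_T=(1+o(1))\,I_nf_T(t^0,0)\prod_{A\in T}\frac1{nv_n(c_A+O(\delta))}.$$
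The same formula holds for $T'$ if its $c_A$ are all positive. If not, it holds as a lower bound, with a positive constant times $\delta$ in place of each $O(\delta)$. Both trees have $m-3$ internal edges, so the lemma follows on letting $n\to\infty$ and then $\delta\to0$.
\hfill$\Box$

\medskip\noindent{\em Proof of Theorem~\ref{tails}(a).}
Let $u=\sum_{A\in T}s_A$. For a large constant $h$, consider the event
$$\|\sqrt n(\hat p-q)-hu\|\le1.$$
Its probability has a positive limit by the central limit theorem. We work on this event with $n$ large, and let $b,C$ denote positive constants that do not depend on $h$ or $n$. Restricting to $|y_i|\le n^{-1/2}$, $v\le n^{-1/2}$ and $h\le\sqrt n\,x_A\le h+1$ gives
$$M_T\ge b\,n^{-(2m-3)/2}F(n^{-1/2}).$$

Now let $T'\ne T$ be resolved. Lemma~\ref{ident}(b,c) and compactness give $\|D\theta-ru\|\ge b(|\theta|+r)$ on $T'$ whenever $x,v,r\ge0$. So, with a smaller $b$, we have $\|p_{T'}-\hat p\|\ge b(|\theta|+h/\sqrt n)$ on a small box about $0$. By Pinsker's inequality and Lemma~\ref{ident}(a),
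$$M_{T'}\le Ce^{-bh^2}n^{-(2m-3)/2}\Phi(bn)+e^{-bn}.$$
Since $F(2z)/F(z)$ is bounded, (\ref{phi}) gives $\Phi(bn)\le CF(n^{-1/2})$, and also $F(n^{-1/2})\ge n^{-C}$. Hence $M_{T'}/M_T\le Ce^{-bh^2}+o(1)$, and it remains to choose $h$ large.
\hfill$\Box$

\medskip\noindent{\em Proof of Claim (i).}
Write $q=q_t$. By (\ref{gzero}), $g_0=t^2q_t''/2$. Put $e=t\sum e_i=tq_t'$. By symmetry $g=g_0-be$, where $b=\langle g_0,e\rangle/\|e\|^2$. Also $c_A=\sum_\sigma e_A(\sigma)g(\sigma)/q(\sigma)$.

{\em Short edges.} Let $N(\sigma)$ be the order of vanishing of the analytic function $q_t(\sigma)$ at $t=0$. As $t\to0$ we have $e/q\to N$ and $g_0/q\to\binom N2$. Now $\langle g_0,e\rangle=O(t^2)$, while $\|e\|^2$ is at least of order $t$ because some pattern has $N=1$. So $b\to0$ and $g/q\to\binom N2$.

In the limit, $e_A$ gives mass $\pi(a)Q(a,a')$ to the pattern with state $a$ on $A$ and $a'$ off $A$, and no mass to other patterns. This pattern has $N=0$ if $a=a'$. It has $N=k:=\min(|A|,m-|A|)$ if $Q(a,a')>0$. Since $k\ge2$,
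$$c_A\to\binom k2\sum_{a\ne a'}\pi(a)Q(a,a')>0.$$

{\em Two states, any $t$.} Scale time so that the flip rate is $1$, and let $S=\sum\sigma_i$. Then $q(\sigma)$ is proportional to $\cosh(\zeta S)$, where $\tanh\zeta=e^{-2t}$. Differentiating twice gives
$$g/q=b_0+b_1S^2-b_2S\tanh(\zeta S),\qquad b_1>0.$$
As $g$ has sum zero and is orthogonal to $e$, this function is uncorrelated with $S\tanh(\zeta S)$ under $q$. Both $S^2$ and $S\tanh(\zeta S)$ increase strictly with $|S|$, so $b_2>0$. The expansion
$$u\tanh u=\sum_{j\ge1}\frac{2u^2}{u^2+(j-\frac12)^2\pi^2}$$
shows that $u\tanh u$ is strictly concave in $u^2$. Therefore $g/q=G(S^2)$ with $G$ strictly convex.

Let $q^A$ be $q$ with the signs in $A$ reversed. Then $e_A=q^A-q$ and $e_i=q^{\{i\}}-q$. Let $G_k$ be the mean of $G(S^2)$ under $q^A$ when $|A|=k$. We have $G_0=G_1=0$ and $c_A=G_{|A|}$.

When $m$ signs flip independently at rate $1$, $S^2$ is a birth--death chain on values $z_0<\dots<z_r=m^2$. If $\mathcal L$ is its generator, then
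$$G_k=(e^{t\mathcal L}G)\big((m-2k)^2\big).$$
We show that $e^{t\mathcal L}$ preserves strict convexity. Since $\mathcal Lz=4m-4z$, the generator acts on functions modulo affine functions. A basis of this quotient is $u_j=(z-z_j)_+$ for $0<j<r$, and strict convexity means that all coefficients are positive.

Now $\mathcal Lu_j$ vanishes below $z_j$ and is non-negative at $z_j$. So its coefficients with index less than $j$ are non-negative. The same argument for $(z_j-z)_+$, which differs from $u_j$ by an affine function, covers the indices greater than $j$. Thus the matrix of $\mathcal L$ has non-negative off-diagonal entries. Its exponential has non-negative entries and a positive diagonal, as required.

So $G_k$ is a strictly convex function of $(m-2k)^2$ that vanishes at the two largest values. It is therefore positive at all the others.
\hfill$\Box$

\medskip
For Claims (ii) and (iii) we reduce to a least squares problem. Given $\tau\in\mathbb R^m$, put $\omega_i=e^{-2\lambda\tau_i}$ and
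$$K_T(\tau)=\min\sum_{i<j}\omega_i\omega_j(d_{ij}-\tau_i\tau_j)^2.$$
Here $d_{ij}$ is path length on $T$, and the minimum is over non-negative internal lengths $x_A$ and arbitrary real pendant lengths $y_i$. The quadratic part of this sum is positive definite in $(y,x)$.

\begin{lemma}\label{long}
Let $t_i^0=\ell+\tau_i$, and let $\nu$ be the multiplicity of the eigenvalue $-\lambda$. Then $e^{4\lambda\ell}J_T\to\nu\lambda^4K_T(\tau)$ as $\ell\to\infty$.
\end{lemma}
{\em Proof.}
For a vector $u$ put $\tilde u(k)=\sum_\sigma u(\sigma)\prod_i\varphi_{k_i}(\sigma_i)$. Since $q\to\pi^{\otimes m}$, Parseval's identity gives $\|u\|^2=(1+o(1))\sum_k\tilde u(k)^2$, uniformly in $u$. Put $z_i=\ell^2+2\ell\tau_i+\tau_i^2/2$, so that $(t_i^0+t_j^0)^2/2=z_i+z_j+\tau_i\tau_j$. Then $J_T$ is the minimum of $\|u\|^2$ over
$$u=g_0+\lambda\sum(z_i+y_i)e_i+\lambda\sum_{A\in T}x_Ae_A,\qquad y\in\mathbb R^m,\ x\ge0.$$

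At equal rates, $\tilde p_T(k)$ is $\exp(-\sum\lambda_{k_i}t_i)$ times a smooth function of the internal lengths. It is constant if $k$ has at most one non-zero index. Suppose the only non-zero indices are $k_i=k_j\le\nu$. Then (\ref{gzero}) gives
$$\tilde u(k)=\lambda^2e^{-\lambda(2\ell+\tau_i+\tau_j)}(\tau_i\tau_j-d_{ij}),$$
where $d_{ij}$ is computed from $(y,x)$. For every other $k$, either $\tilde u(k)=0$ or $\sum\lambda_{k_i}>2\lambda$. In the latter case $\tilde u(k)$ is affine in $(y,x)$, with coefficients $o(e^{-2\lambda\ell})$.

So the quadratic polynomial $e^{4\lambda\ell}\sum_k\tilde u(k)^2$ converges coefficientwise to $\nu\lambda^4$ times the sum defining $K_T$. By positive definiteness, the minima converge too.
\hfill$\Box$

\medskip\noindent{\em Proof of Claim (ii).}
By Lemma~\ref{long}, it suffices to find $\tau$ for which a resolved tree $T^*$ is the unique minimiser of $K_T$ among all trees. We use induction on $m\ge3$, and also require
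\begin{equation}\label{mean}
\tau_1<\bar\tau<\tau_j\quad(j\ge2),\qquad\mbox{where }\bar\tau=\sum\omega_i\tau_i\Big/\sum\omega_i.
\end{equation}
For $m=3$ there is only one tree, and $\tau=(0,1,1)$ will do.

Given $\tau$ and $T^*$ for $m$ taxa, define
$$V=\sum_{i\le m}\omega_i(\bar\tau-\tau_i)^2,\qquad
V_j=\min_{b\in\mathbb R,\ \xi\ge0}\ \sum_{i\le m}\omega_i(b-\xi\delta_{ij}-\tau_i)^2.$$
At $(b,\xi)=(\bar\tau,0)$ the last sum has derivative $0$ in $b$ and $2\omega_j(\tau_j-\bar\tau)$ in $\xi$. By convexity and (\ref{mean}), $V_1<V$ and $V_j=V$ for $j\ge2$.

Add a taxon with $\tau_{m+1}=z$, put $\varepsilon=e^{-2\lambda z}$, and let $z\to\infty$. The new sum of squares is the old one plus
$$\varepsilon\sum_{i\le m}\omega_i(d_{i,m+1}-z\tau_i)^2.$$
Consider attaching the new leaf to $T^*$ while the edge lengths induced on $T^*$ stay bounded. If it is attached at an internal vertex or along an internal edge, then $d_{i,m+1}=b+O(1)$ for some real $b$. If it is attached along the pendant edge of $j$, then $d_{i,m+1}=b-\xi\delta_{ij}+O(1)$, where $\xi/2$ is the length of the new internal edge. Here $b\in\mathbb R$ and $\xi\ge0$ are arbitrary, because pendant lengths are unconstrained.

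Let $T^+$ be the resolved tree obtained with $j=1$. Keeping the optimal lengths on $T^*$ gives
$$K_{T^+}\le K_{T^*}+\varepsilon z^2(V_1+o(1)).$$
Suppose some $T\ne T^+$ has $K_T\le K_{T^+}$ for arbitrarily large $z$. At its optimum the old sum is at most $K_{T^*}+o(1)$. By uniqueness, $T$ restricts to $T^*$ on the old taxa, and by positive definiteness the induced lengths are bounded. So $T$ is one of the other attachments above, and
$$K_T\ge K_{T^*}+\varepsilon z^2(V-o(1)).$$
This contradicts $V_1<V$. Finally, (\ref{mean}) persists for large $z$, because $\varepsilon z\to0$. This completes the induction.
\hfill$\Box$

\medskip\noindent{\em Proof of Claim (iii).}
Take $\tau=(0,z,2z,3z)$ and $T^*=14|23$. The targets $\tau_i\tau_j$ are $0$ for the pairs containing $1$, and $2z^2$, $3z^2$, $6z^2$ for the pairs $23$, $24$, $34$. With internal length $z^2/2$, the tree $T^*$ can fit all pairs except $34$ exactly, and then $d_{34}=3z^2$. So $K_{T^*}\le9z^4\omega_3\omega_4$.

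Every other tree has $d_{14}+d_{23}\ge d_{13}+d_{24}$, so it misses one of these four targets by at least $z^2/4$. Each of these pairs has weight at least $\omega_2\omega_4$. Hence
$$K_T\ge\frac{z^4\omega_2\omega_4}{16}\ge\frac{e^{2\lambda z}}{144}\,K_{T^*}.$$
Choose $z$ with $e^{2\lambda z}>144B$ and apply Lemma~\ref{long}.
\hfill$\Box$

\end{document}
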